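# Learning Shared Representations in Linear Bandits with Adaptive Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ linear bandits in dimension $d$ that are played side by side for $T$ rounds. Their parameters lie in a common unknown subspace of dimension $k$, and their action sets may depend on the past. The best known regret bound is $\widetilde O(M\sqrt{dkT}+d\sqrt{kMT})$, while the known lower bound is $\Omega(Mk\sqrt T+d\sqrt{kMT})$. These disagree when $M\gg d$, which is where sharing should help most. First, we close the gap for every $k\ge2$ by proving that the upper bound is optimal up to logarithms. The proof constructs an environment in which the observations are exactly independent of the shared subspace, however many tasks there are. Second, we show that rank one is an exception. Its minimax regret is $\widetilde\Theta(M\sqrt T+d^{2/3}M^{5/6}\sqrt T+d\sqrt{MT})$ once $T$ exceeds a polynomial in $d$. Together, the results determine the minimax regret at every rank.

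## 1 Introduction

Related learning problems often depend on the same few features. For linear regression the benefit of this structure is well understood: enough tasks reveal the common subspace, after which each task is as easy as a low-dimensional one (Du et al., 2021; Tripuraneni et al., 2021). Much recent work asks whether this remains true under bandit feedback.

**Multi-task linear bandits.** Solving $M$ linear bandits separately costs $\widetilde O(Md\sqrt T)$ regret, and knowing their common $k$-dimensional subspace lowers this to $\widetilde O(Mk\sqrt T)$. Both bounds allow the action sets to be chosen adaptively (Abbasi-Yadkori et al., 2011). For an unknown subspace, Yang et al. (2021) proved the lower bound $\Omega(Mk\sqrt T+d\sqrt{kMT})$. This suggests that the cost of finding the subspace is amortized over the tasks.

Amortization has been established in structured settings. These include fixed ball-shaped action sets (Yang et al., 2022) and stochastic contexts (Yang et al., 2021; Cella et al., 2023). Lin & Moothedath (2026) estimate the subspace in an exploration phase before applying optimism. Duong et al. (2024; 2026) remove task diversity assumptions for tasks that arrive in sequence.

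For general time-varying action sets, the best guarantee is due to Hu et al. (2021), whose optimistic algorithm has regret $\widetilde O(M\sqrt{dkT}+d\sqrt{kMT})$. This matches the lower bound when $M\le d$. For larger $M$ the regret per task stays at $\sqrt{dkT}$, leaving a gap of up to $\sqrt{d/k}$. To our knowledge, it has remained open whether any algorithm can approach $k\sqrt T$ per task in this generality. We resolve this question.

**Optimal regret for rank two and above.** For every $k\ge2$ and every $M$ we prove a lower bound of order $M\min\{T,\sqrt{dkT}\}$. The algorithm of Hu et al. (2021) is therefore minimax optimal up to logarithms. The hard action sets follow a deterministic rule that is known to the learner and does not use the unknown parameters.

**Rank one.** For $k=1$ we improve both known bounds and obtain the rate $M\sqrt T+d^{2/3}M^{5/6}\sqrt T+d\sqrt{MT}$. Here the representation can be amortized, and doing so takes about $d^4$ tasks.

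**Core ideas.** For each candidate subspace, the environment computes the posterior mean that a task parameter would have if that candidate were correct. It then offers only actions orthogonal to all of these means. Every candidate predicts a fair coin for the next reward, so the data never favor one over another. Adaptive covariates are known to make regression harder (Lai & Wei, 1982; Lattimore, 2023), and here they make the representation unidentifiable.

On a line there is no orthogonal direction to offer. The environment can only try to hold the posterior mean near zero. Since this mean is a martingale, a discrete version of Tanaka's formula limits how long it can stay there, and this limit produces the exponent $5/6$.

## 2 Notation

We write $[n]=\{1,\dots,n\}$, $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$, and $\iota=\ln(3dMT)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\iota$.

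A *sign with mean $a$* is a $\{\pm1\}$-valued random variable with expectation $a$. The relative entropy between two signs satisfies
$$\tfrac12(a-a')^2\le \mathrm{kl}(a,a')\le\frac{(a-a')^2}{1-a'^2}.\tag{1}$$
We denote mutual information by $I$. We also use the standard inequalities
$$\int(\sqrt{dP}-\sqrt{dQ})^2\le \mathrm{KL}(P\|Q),\qquad \mathbb E_Pf\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f.\tag{2}$$

## 3 Bandits with a Shared Representation

**Definition 1 (Environment).** An environment of rank $k$ has parameters $\theta_1,\dots,\theta_M\in\mathbb B$ that span a space of dimension at most $k$. Each round $t\in[T]$ proceeds as follows.

1. The environment reveals nonempty compact sets $A_{t1},\dots,A_{tM}\subseteq\mathbb B$. They may depend on the earlier rounds and on private randomness.
2. The learner selects $x_{ti}\in A_{ti}$ for every task $i$.
3. The learner observes rewards $y_{ti}\in[-1,1]$. Given everything so far, they are independent with means $x_{ti}^\top\theta_i$.

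The *transcript* is the list of action sets, actions and rewards. The regret is
$$\mathrm{Regret}=\sum_{t=1}^T\sum_{i=1}^M\Big(\max_{x\in A_{ti}}x^\top\theta_i-x_{ti}^\top\theta_i\Big).$$
For $k\le\min\{d,M\}$, let $\mathfrak R(d,k,M,T)$ be the infimum over policies of the supremum over environments of the expected regret.

**Known bounds.** The next two propositions summarize the state of the art. They are not new. Appendix E proves them in the exact model of Definition 1.

**Proposition 1 (Hu et al., 2021).** $\mathfrak R(d,k,M,T)\le C\iota\,(M\sqrt{dkT}+d\sqrt{kMT})$.

**Proposition 2 (Yang et al., 2021; Hu et al., 2021).** $\mathfrak R(d,k,M,T)\ge c\min\{MT,\;Mk\sqrt T+d\sqrt{kMT}\}$.

## 4 Construction

Let $k\ge2$ and $Nk\le d$. Take $N$ disjoint blocks of $k$ coordinates, and let $B_j\in\mathbb R^{d\times k}$ embed $\mathbb R^k$ into block $j$. Fix $\Delta\in(0,1/2]$.

**Definition 2 (Orthogonal Environment).** Draw $J\in[N]$ and $\sigma_1,\dots,\sigma_M\in\{\pm1\}^k$ uniformly and independently, and set
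$$\theta_i=\frac{\Delta}{\sqrt k}B_J\sigma_i .$$
The rewards are signs. In round $t$, for every task $i$ and block $j$, compute
$$L_{tij}(\sigma)=\prod_{s<t}\Big(1+\frac{\Delta}{\sqrt k}\,y_{si}\,x_{si}^\top B_j\sigma\Big),\qquad z_{tij}=2^{-k}\sum_{\sigma\in\{\pm1\}^k}L_{tij}(\sigma)\,\sigma .$$
Let $u_{tij}=z_{tij}/\|z_{tij}\|$, or $u_{tij}=e_1$ if $z_{tij}=0$. Offer the set
$$A_{ti}=\{B_jv:\ j\in[N],\ \|v\|=1,\ v\perp u_{tij}\}.$$

The set $A_{ti}$ depends only on the past actions and rewards of task $i$. It is nonempty because $k\ge2$.

**Proposition 3 (The Subspace Is Not Identifiable).** Under any policy, the transcript of the orthogonal environment is independent of $J$, and its rewards are independent fair signs.

## 5 Main Result: Regret Lower Bound

**Theorem 1 (Main Result).** Let $\Delta=\min\{\frac12,\frac k{10}\sqrt{N/T}\}$. In the orthogonal environment, every policy satisfies
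$$\mathbb E[\mathrm{Regret}]\ge\min\Big\{\frac{MT}{8},\ \frac{Mk\sqrt{NT}}{40}\Big\}.$$
Consequently, for all $2\le k\le\min\{d,M\}$ and all $T\ge1$,
$$\mathfrak R(d,k,M,T)=\widetilde\Theta\Big(\min\big\{MT,\ M\sqrt{dkT}+d\sqrt{kMT}\big\}\Big).$$

The lower bound loses no logarithmic factor. It holds although the task coefficients are independent and isotropic, and although the learner knows a list of $N$ subspaces that contains the right one. The proof does not use the order of the $MT$ pulls, so it also covers tasks that arrive one after another.

The benchmark is the best offered action, as in Proposition 1. The theorem makes no claim about policy regret, whose comparator would face different action sets.

**Noise.** A centered sign is $1$-sub-Gaussian, so Theorem 1 also applies under the usual sub-Gaussian noise assumption. Exact independence relies on binary rewards, but the rate persists with Gaussian noise when the horizon is long.

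**Proposition 4 (Gaussian Noise).** Suppose instead that the rewards are Gaussian with unit variance. If $2\le k\le d$ and $T\ge Md^2k^2$, every policy has expected regret at least $cM\sqrt{dkT}$ in some environment of rank $k$.

## 6 Shared Sparsity and Finite Action Sets

The parameters in Definition 2 have a common support. A single linear bandit with a $k$-sparse parameter admits regret $\widetilde O(\sqrt{dkT})$ (Abbasi-Yadkori et al., 2012; see also Appendix E.1). Theorem 1 with $N=\lfloor d/k\rfloor$ therefore gives the following.

**Corollary 1 (Shared Sparsity).** Suppose that all parameters are supported on one unknown set of $k\ge2$ coordinates. The minimax regret is $\widetilde\Theta(M\min\{T,\sqrt{dkT}\})$, and it is attained by solving the tasks separately.

When $k=2$, each block contributes exactly two actions.

**Corollary 2 (Finitely Many Actions).** For $2\le K\le d$, every policy has expected regret at least $cM\min\{T,\sqrt{KT}\}$ in some environment of rank two with at most $K$ actions per set.

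## 7 Rank One

**Theorem 2 (Rank One).** For all $d,M,T$,
$$\mathfrak R(d,1,M,T)\le C\iota\Big(M\sqrt T+d^{2/3}M^{5/6}\sqrt T+d\sqrt{MT}+dM\min\{M,d^4\}\Big).$$
If $T\ge d^2$, then
$$\mathfrak R(d,1,M,T)\ge c\Big(M\sqrt T+d^{2/3}M^{5/6}\sqrt T+d\sqrt{MT}\Big).$$

The bounds match up to $C\iota$ for every $M$ once $T\ge d^{10}$. We have not optimized this threshold. The dominant term is $d\sqrt{MT}$ for $M\le d$, the middle term for $d\le M\le d^4$, and $M\sqrt T$ for $M\ge d^4$. With many tasks, the optimal regret per task thus jumps from $\sqrt T$ at rank one to $\sqrt{dT}$ at rank two.

The upper bound is statistical. Its policy is the solution of a very large finite game, and we do not give an efficient implementation.

## 8 Proof Overview

This section gives the intuition, and the appendices contain the complete proofs.

### 8.1 Hiding the subspace

By Proposition 3, a task spends on average $T/N$ rounds in the correct block. Learning a $k$-dimensional parameter of norm $\Delta$ takes about $k^2/\Delta^2$ observations. For $\Delta$ of order $k\sqrt{N/T}$, the forbidden direction $u_{tiJ}$ therefore remains far from $\sigma_i$. Some offered action has mean of order $\Delta$, while the learner earns zero on average. Hiding the signal in an unknown block is familiar from sparse bandits (Lattimore & Szepesvári, 2020, Chapter 24). The new step prevents the tasks from locating the block together.

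### 8.2 Slowing down learning in rank one

Write $\theta_i=\Delta w_ib$ with $w_i=\pm1$. The environment offers only actions whose posterior correlation with $b$ is of order $d^{-1/2}$. Given $b$, the posterior mean of $w_i$ then moves like a random walk with total variance $\nu=T\Delta^2/d$. A task reveals about $\nu$ times the square of this mean in information about $b$.

The environment also closes tasks at random, at a rate that reveals nothing about $b$. The selection pulls the posterior means of the remaining tasks toward zero and keeps them of order $\nu$. Each task then reveals only $\nu^3$. Solving $M\nu^3\approx d$ gives the middle term of Theorem 2.

### 8.3 Regret bound in rank one

Following Bubeck et al. (2015), we use the minimax theorem to pass to a Bayesian problem. We then charge regret to information, as in Russo & Van Roy (2016). The difficult rounds are those in which the sign of $w_i$ is balanced to within a relative margin $\epsilon$. A concave potential shows that these rounds use a budget of only $\widetilde O(\epsilon)$ per task, and they cost $M\sqrt{d\epsilon T}$ in total. The remaining rounds cost $M\sqrt T+d\sqrt{MT}/\epsilon$. We take $\epsilon=(d/M)^{1/3}$.

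## 9 Conclusion

We have determined the minimax regret of multi-task linear bandits with adaptive action sets, up to logarithms and a lower-order term in rank one. From rank two onward, no number of tasks removes the ambient dimension from the regret per task. Guarantees that amortize the representation must therefore restrict the action sets. Our results leave open whether the rank-one rate can be attained in polynomial time.

## Appendix A: A Technical Lemma

We use a variant of Assouad's argument that also controls second moments.

**Lemma 1 (Correlation with a Hidden Sign Vector).** Let $\sigma$ be uniform on $\{\pm1\}^n$, and let $Z$ have law $P_\sigma$ given $\sigma$. Write $\sigma^{(l)}$ for $\sigma$ with coordinate $l$ flipped, and suppose that
$$\sum_{l=1}^n\mathbb E\,\mathrm{KL}(P_\sigma\|P_{\sigma^{(l)}})\le\mathcal K .$$
Then every function $u=u(Z)$ with $\|u\|\le1$ satisfies
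$$\mathbb E\,u^\top\sigma\le\sqrt{\mathcal K},\qquad \mathbb E(u^\top\sigma)^2\le1+\sqrt{n\mathcal K}.$$

*Proof.* Let $\mu_l=\mathbb E[\sigma_l\mid\sigma_{-l},Z]$. Given $\sigma_{-l}$, let $p_\pm$ be the two possible densities of $Z$. Then
$$\mathbb E[\mu_l^2\mid\sigma_{-l}]=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2 .$$
By (2), $\mathbb E\|\mu\|^2\le\mathcal K$. The first claim follows from $\mathbb E\,u^\top\sigma=\mathbb E\,u^\top\mu$.

For the second claim, put $S_l=\sum_{l'\ne l}u_{l'}\sigma_{l'}$. This is a function of $(\sigma_{-l},Z)$ with $|S_l|\le\sqrt n$. Hence
$$\mathbb E(u^\top\sigma)^2=\mathbb E\|u\|^2+\sum_l\mathbb E[\mu_lu_lS_l]\le1+\sqrt n\,\mathbb E\|\mu\|.\qquad\square$$

## Appendix B: Rank Two and Above

### B.1 Proof of Proposition 3

Let $P_0$ be the law of the transcript under the same policy and the same rule for action sets, but with independent fair signs as rewards. Given $J=j$ and $\sigma_1,\dots,\sigma_M$, the transcript has density $\prod_iL_{T+1,ij}(\sigma_i)$ with respect to $P_0$.

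Put $\bar L_{tij}=2^{-k}\sum_\sigma L_{tij}(\sigma)$. Then $\bar L_{1ij}=1$ and
$$\bar L_{t+1,ij}=\bar L_{tij}+\frac{\Delta}{\sqrt k}\,y_{ti}\,x_{ti}^\top B_jz_{tij}.$$
The last term vanishes for every $x_{ti}\in A_{ti}$. Indeed, an action outside block $j$ has $B_j^\top x_{ti}=0$, and an action inside block $j$ has $B_j^\top x_{ti}\perp z_{tij}$. Thus $\bar L_{tij}=1$ for all $t$.

The $\sigma_i$ are independent, so the density of the transcript given only $J=j$ is $\prod_i\bar L_{T+1,ij}=1$. The transcript therefore has law $P_0$ for every $j$. $\square$

### B.2 Proof of Theorem 1

By Proposition 3, $\mathbb E\,x_{ti}^\top\theta_i=\mathbb E\,y_{ti}=0$. The best action in block $J$ has mean
$$\Delta\sqrt{1-\frac{(u_{tiJ}^\top\sigma_i)^2}{k}}\ \ge\ \Delta\Big(1-\frac{(u_{tiJ}^\top\sigma_i)^2}{k}\Big).\tag{3}$$

Fix $i$. We apply Lemma 1 to $\sigma_i$, with $Z$ consisting of $J$, the other sign vectors and the transcript. Flipping coordinate $l$ of $\sigma_i$ changes the mean of $y_{ti}$ by $2\Delta|(B_J^\top x_{ti})_l|/\sqrt k$ and leaves every other conditional law unchanged. All means lie in $[-\frac12,\frac12]$. By the chain rule and (1), we may take
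$$\mathcal K=\frac{16\Delta^2}{3k}\sum_{t=1}^T\mathbb E\|B_J^\top x_{ti}\|^2=\frac{16\Delta^2T}{3kN}.$$
The equality holds because $J$ is uniform and independent of $x_{ti}$.

Our choice of $\Delta$ gives $\mathcal K\le k/16$. Therefore
$$\frac1k\,\mathbb E(u_{tiJ}^\top\sigma_i)^2\le\frac1k+\sqrt{\frac{\mathcal K}{k}}\le\frac34 .$$
By (3), each of the $MT$ pulls has expected regret at least $\Delta/4$. This proves the first claim.

Now take $N=\lfloor d/k\rfloor\ge d/(2k)$. Some realization of $(J,\sigma_1,\dots,\sigma_M)$ has expected regret at least $c\min\{MT,M\sqrt{dkT}\}$. The second claim follows from this, Propositions 1 and 2, and the bound $\mathrm{Regret}\le2MT$. $\square$

### B.3 Proof of Proposition 4

Use Definition 2 with Gaussian likelihood ratios $L_{tij}$, with $N=\lfloor d/k\rfloor$ and $\Delta=\frac k{20}\sqrt{N/T}$. Let $P_0$ now have standard normal rewards.

Given $J$, the past and the current actions, the means $\mu=x_{ti}^\top\theta_i$ are independent across tasks and centered. In particular the learner earns zero on average. The $\chi^2$ divergence of a reward from $\mathcal N(0,1)$ is $\mathbb Ee^{\mu\mu'}-1$, where $\mu'$ is an independent copy of $\mu$. This is zero for a pull outside block $J$. Otherwise it is at most $\Delta^4$, because $e^z\le1+z+z^2$ for $|z|\le1$.

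Let $F$ be the fraction of all pulls that lie in block $J$. The joint law of $J$ and the transcript has relative entropy at most $MT\Delta^4\,\mathbb EF\le\frac12\mathbb EF$ from $\mathrm{Unif}[N]\otimes P_0$. Under the product law, $F\in[0,1]$ has mean $1/N$. So (2) gives $\mathbb EF\le\frac12\mathbb EF+(e-1)/N$, and $\mathbb EF\le4/N$.

Lemma 1 applies to task $i$ with $\mathcal K_i=\frac{2\Delta^2}{k}\sum_t\mathbb E\|B_J^\top x_{ti}\|^2$. The average of these numbers is at most $8\Delta^2T/(kN)\le k/16$. Jensen's inequality and (3) give expected regret at least $MT\Delta/4$. $\square$

## Appendix C: Lower Bound in Rank One

Proposition 2 gives the first and third terms of the lower bound when $T\ge d^2$. They dominate the middle term, up to a constant, if $M\le d$, if $M\ge d^4$, or if $d$ is bounded. We therefore assume that $d\le M\le d^4$ and that $d$ exceeds a large absolute constant, at least $200$.

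### C.1 Construction

Let $\mathcal Q=\{\pm d^{-1/2}\}^d$. Draw $b\in\mathcal Q$ and $w_1,\dots,w_M\in\{\pm1\}$ uniformly and independently. Set $\theta_i=\Delta w_ib$ with $\Delta\le\frac12$, and let the rewards be signs. Put
$$\nu=T\Delta^2/d,\qquad\kappa=1/(10T).$$

Every task starts *open* and may later be *closed* permanently. Let $\mathcal H_t$ contain the earlier rounds and the list of tasks that are open in round $t$. A closed task is offered $\{0\}$. An open task is offered
$$A_t=\big\{x\in\mathcal Q:\ \mathbb E[(x^\top b)^6\mid\mathcal H_t]\le30/d^3\big\}.$$
For fixed $b$, the average of $(x^\top b)^6$ over $x\in\mathcal Q$ is at most $15/d^3$. Hence $A_t$ contains at least half of $\mathcal Q$. It is also symmetric.

After the rewards of round $t$, the environment processes each open task $i$ independently. Let $Y$ be the posterior mean of $w_i$ given $b$ and the history including those rewards. Let $\gamma$ be $Y$ clipped to $[-\kappa/2,\kappa/2]$. The task stays open with probability
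$$(1-\kappa)\big(1-\gamma(w_i-Y)\big)\in[0,1].\tag{4}$$

This rule has three properties.

- Given $b$ and the history, the $w_i$ are independent, because the likelihood factors over the tasks.
- Given $b$ and the history, each open task is closed independently with probability exactly $\kappa$. This follows by averaging (4) over $w_i$.
- If the task stays open, the posterior mean of $w_i$ given $b$ becomes $Y-\gamma(1-Y^2)$.

### C.2 Information revealed by one task

Fix a task. Let $X_t$ and $Y_t$ be the posterior means of $w_i$ given $b$ just before and just after the rewards of round $t$. Set both to zero if the task is closed in round $t$. Put $a_t=\Delta x_{ti}^\top b$. Given $b$, the past and the action, the reward has mean $a_tX_t$.

**Lemma 2 (Information per Task).** If $\nu T\ge1$, then $S:=\sum_t\mathbb E[a_t^2X_t^2]\le C_1\nu^3$ for an absolute constant $C_1\ge1$.

*Proof.* The action is independent of $b$ given $\mathcal H_t$. The definition of $A_t$ therefore gives
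$$\mathbb E\,a_t^6\le\frac{30\nu^3}{T^3},\qquad Q:=\sum_t\mathbb E\,a_t^4\le\frac{10\nu^2}{T}\le10\nu^3.\tag{5}$$

By Bayes' rule, $Y_t=(X_t+a_ty_{ti})/(1+a_tX_ty_{ti})$. The increment $Y_t-X_t$ is conditionally centered and has absolute value at most $2|a_t|$. Expanding the fourth power gives
$$\mathbb EY_t^4\le\mathbb EX_t^4+40\,\mathbb E[a_t^2X_t^2]+32\,\mathbb Ea_t^4.\tag{6}$$
Since $X_1=0$ and $|X_{t+1}|\le|Y_t|$, we have $\mathbb EY_t^4\le U:=40S+32Q$ for every $t$.

Whether or not the task stays open,
$$|X_{t+1}|\le|Y_t|-\min\{|Y_t|,\kappa/2\}(1-Y_t^2).$$
Multiplying by $|Y_t|^3\ge|X_{t+1}|^3$ yields
$$X_{t+1}^4\le Y_t^4-\tfrac\kappa2|Y_t|^3+\tfrac\kappa2Y_t^4+\kappa^4.\tag{7}$$
Take expectations in (7), combine with (6), and sum over $t$. This gives $\frac\kappa2\sum_t\mathbb E|Y_t|^3\le2U+T\kappa^4$. Since $T^{-3}\le\nu^3$,
$$\sum_t\mathbb E|X_t|^3\le\sum_t\mathbb E|Y_t|^3\le CT(S+\nu^3).$$
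Hölder's inequality and (5) now give
$$S^3\le\Big(\sum_t\mathbb Ea_t^6\Big)\Big(\sum_t\mathbb E|X_t|^3\Big)^2\le C\nu^3(S+\nu^3)^2 .$$
Hence $S/\nu^3$ is bounded by an absolute constant. $\square$

### C.3 Regret calculation

Choose $\Delta$ so that $\nu=(d/(200C_1M))^{1/3}$. Our assumptions on $d$, $M$ and $T$ ensure that $\nu T\ge1$ and $\Delta\le\frac12$.

Let $P_b$ be the law of the transcript given $b$. Let $P_0$ use the same policy and the same sets $A_t$, with fair rewards and with tasks closed independently with probability $\kappa$. By C.1, the two laws differ only in their reward kernels. The chain rule, (1) and Lemma 2 give
$$I(b;\mathcal H_t)\le\mathbb E\,\mathrm{KL}(P_b\|P_0)\le MC_1\nu^3=d/200.\tag{8}$$

We show that $A_t$ contains a good action by the argument of Marton (1986). Given $\mathcal H_t$, let $f$ be the Hamming distance to $A_t$. Under the uniform law $\mathsf U$ on $\mathcal Q$, the bounded differences inequality gives $\ln\mathbb E_{\mathsf U}e^{\lambda(f-\mathbb E_{\mathsf U}f)}\le\lambda^2d/8$ for all real $\lambda$ (Boucheron et al., 2013, Section 6.1). By (2), every law $P$ on $\mathcal Q$ satisfies
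$$|\mathbb E_Pf-\mathbb E_{\mathsf U}f|\le\sqrt{d\,\mathrm{KL}(P\|\mathsf U)/2}.$$
Apply this to the uniform law on $A_t$ and to the posterior of $b$. Since $\max_{x\in A_t}x^\top b=1-2f(b)/d$, Jensen's inequality and (8) give
$$\mathbb E\max_{x\in A_t}x^\top b\ge1-\sqrt{\frac{2\ln2}{d}}-\sqrt{\frac{2I(b;\mathcal H_t)}{d}}\ge0.8 .$$

A task is closed by round $t$ with probability at most $0.1$, and $A_t$ is symmetric. The best offered action thus has expected reward at least $0.7\Delta$. The learner earns at most $\mathbb E|a_t|\le30^{1/6}\Delta/\sqrt d\le0.2\Delta$. Therefore
$$\mathbb E[\mathrm{Regret}]\ge\tfrac12MT\Delta=\tfrac12M\sqrt{\nu dT}\ge c\,d^{2/3}M^{5/6}\sqrt T .$$
Each fixed value of $(b,w_1,\dots,w_M)$ defines an environment of rank one, and at least one of them attains this bound. $\square$

## Appendix D: Upper Bound in Rank One

### D.1 Reduction to a Bayesian problem

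Let $\eta=(MT)^{-2}$. Fix $\eta$-nets $\mathcal X\subset\mathbb B$ and $\mathcal W\subset[-1,1]$ with $\ln|\mathcal X|\le Cd\iota$ and $\ln|\mathcal W|\le C\iota$.

In the *finite game*, the environment selects $b\in\mathcal X$, coefficients $w_i\in\mathcal W$, and a deterministic rule that maps the past to nonempty subsets of $\mathcal X$. The parameters are $\theta_i=w_ib$, and the rewards are signs.

**Lemma 3 (Minimax Reduction).** Suppose that for every prior over the environments of the finite game, some policy has expected regret at most $R$. Then $\mathfrak R(d,1,M,T)\le R+9$.

*Proof.* Both players have finitely many deterministic strategies. By von Neumann's theorem, one randomized policy $\pi$ has expected regret at most $R$ in every environment of the finite game. This extends to randomized rules, which are mixtures of deterministic ones.

Take any environment of rank one, write $\theta_i=w_ib$, and round $b$ and the $w_i$ to the nets. Run $\pi$ as follows. In place of a set $A$, show it $\{\tilde x\in\mathcal X:\mathrm{dist}(\tilde x,A)\le\eta\}$. When it selects $\tilde x$, play a nearest point of $A$. On receiving $y$, pass it a fresh sign with mean $y$.

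Rounding changes each mean by at most $3\eta$. The true regret thus exceeds the regret computed from the rounded parameters and the transcript seen by $\pi$ by at most $6MT\eta\le6$.

Now consider the finite game with the rounded parameters, whose rule is the conditional law of the rounded sets given the past seen by $\pi$. The two transcript laws differ only in their reward kernels, so their total variation distance is at most $\frac32MT\eta$. The regret lies in $[0,2MT]$, so its expectations differ by at most $3$. $\square$

### D.2 The policy

Fix a prior and numbers $0<\Delta\le\epsilon\le1$. Let $\mathcal F_t$ contain the earlier rounds and the action sets of round $t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\mathbb E_t^b=\mathbb E[\,\cdot\mid\mathcal F_t,b]$.

The following quantities refer to one round and one task, whose indices we omit. Here $w_\pm=\max\{\pm w,0\}$.

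| Symbol | Definition |
|---|---|
| $p,\ q$ | $\mathbb E_t^bw_+,\ \ \mathbb E_t^bw_-$ |
| $\bar w,\ m$ | $p-q,\ \ \min\{p,q\}$ |
| $v$ | $\mathbb E_t^b(w-\bar w)^2$ |
| $\bar\theta,\ g$ | $\mathbb E_t\theta,\ \ \bar wb-\bar\theta$ |
| $h(z),\ \lVert z\rVert_A$ | $\max_{x\in A}x^\top z,\ \ \max_{x\in A}\lvert x^\top z\rvert$ |
| $r,\ r_+$ | $\lVert\bar\theta\rVert_A,\ \ \max\{r,\Delta\}$ |
| $Z$ | $m\lVert b\rVert_A$ |

Since $\mathbb E_t^bw^2\ge(p+q)^2$, we have
$$v\ge4pq=4m(m+|\bar w|).\tag{9}$$

Let $x^b\in A$ attain $h(\bar wb)$, and let $\pi^{\rm S}$ be its law given $\mathcal F_t$. Let $\bar x\in A$ satisfy $|\bar x^\top\bar\theta|=r$. By the theorem of Kiefer & Wolfowitz (1960), there is a distribution $\pi^{\rm G}$ on $A$ with
$$\|z\|_A^2\le d\;\mathbb E_{x\sim\pi^{\rm G}}(x^\top z)^2\quad\text{for all }z.\tag{10}$$
Independently for each task, the policy draws its action from
$$\pi=(1-2\rho)\,\pi^{\rm S}+\rho\,\delta_{\bar x}+\rho\,\pi^{\rm G},\qquad\rho=\frac{\Delta}{4r_+}.$$

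The best reward satisfies $\mathbb E_t^bh(wb)=p\,h(b)+q\,h(-b)\le h(\bar wb)+2Z$. The learner's expected reward is at least $\mathbb E_t[(x^b)^\top\bar\theta]-4\rho r$. Hence the conditional expected regret of the pull is at most
$$\Delta+\mathbb E_t\big[(x^b)^\top g+2Z\big].\tag{11}$$

With $\psi(z)=\min\{z,z^2/\epsilon\}$, we charge this regret to
$$G=\mathbb E_{x\sim\pi}(x^\top g)^2,\qquad V=v\,\mathbb E_{x\sim\pi}(x^\top b)^2,\qquad W=\mathbf 1\{|\bar w|\le\epsilon m\}\,\mathbb E_{x\sim\pi}\psi(m|x^\top b|).$$

### D.3 One-step analysis

**Lemma 4 (Cost of an Uncertain Sign).**
$$Z\le3\Delta+\frac1\Delta\Big(6V+\frac{36d}{\epsilon^2}G+4d\epsilon W\Big).$$

*Proof.* First suppose that $\|g\|_A<r/2$, and put $a=|\bar x^\top b|$. Then $|\bar w|a\ge r/2$ and $|\bar w|\,\|b\|_A\le3r/2$, so $Z\le3ma$. If $ma\le\Delta$, we are done. Otherwise (9) gives
$$V\ge\rho va^2\ge\rho\,ma\,(4ma+2r)\ge2\rho r_+\,ma=\tfrac12\Delta\,ma,$$
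and $Z\le6V/\Delta$.

Now suppose that $\|g\|_A\ge r/2$. Put $s=\|g\|_A/\epsilon$ and $\Gamma=4dG/(\epsilon^2\Delta)$. We have $r_+\le\Delta+2s$. By (10), $s^2\le\Gamma r_+\le\Gamma(\Delta+2s)$, which implies
$$s\le\Delta+3\Gamma.\tag{12}$$
At least one of the following four cases holds.

1. If $|\bar w|>\epsilon m$, then $Z\le\|\bar wb\|_A/\epsilon\le(\|g\|_A+r)/\epsilon\le3s$.
2. If $Z<r_+$, then $Z\le\Delta+2s$.
3. If $\epsilon<r_+$, then $r>\epsilon$ because $\Delta\le\epsilon$. Hence $s>\frac12\ge Z$.
4. Otherwise $|\bar w|\le\epsilon m$ and $r_+\le\min\{Z,\epsilon\}$. For $0\le z\le Z$ we have $\psi(z)\ge\psi(Z)z^2/Z^2$. So (10) gives $W\ge\rho\,\psi(Z)/d$, and
$$\frac{4d\epsilon W}{\Delta}\ge\frac{Z\min\{Z,\epsilon\}}{r_+}\ge Z.$$

In the first three cases, (12) gives $Z\le3\Delta+9\Gamma$. $\square$

### D.4 Information budgets

**Lemma 5 (Time Spent Near Balance).** For every task, $\sum_t\mathbb EW_t\le144\ln(1+T)+1$.

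*Proof.* Let $\lambda$ be uniform on $[1-\epsilon,1+2\epsilon]$, and define
$$\Psi(p,q)=\mathbb E_\lambda\ln\big(T^{-1}+\min\{p,\lambda q\}\big).$$
This function is concave on $[0,1]^2$, and its range has length at most $\ln(1+T)$. Since $(p,q)$ is a conditional expectation, revealing information cannot increase the expected value of $\Psi$.

Condition on $\mathcal F_t$, $b$ and the action $x$ of this task, and put $a=x^\top b$. Reveal the reward of this task before anything else, and let $(p',q')$ be the updated pair. With $\alpha=\mathbb E_t^bw_+^2\ge m^2$ and $\beta=\mathbb E_t^bw_-^2$, Bayes' rule gives
$$\mathbb P(y)\,p'=\tfrac12(p+ya\alpha),\qquad\mathbb P(y)\,q'=\tfrac12(q-ya\beta).$$
We sum over $y=\pm1$, using $|z+z'|+|z-z'|=2\max\{|z|,|z'|\}$. For each $\lambda$ this gives
$$\min\{p,\lambda q\}-\mathbb E\min\{p',\lambda q'\}=\tfrac12\Big(|a|(\alpha+\lambda\beta)-|p-\lambda q|\Big)_+ .\tag{13}$$

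Suppose that $|\bar w|\le\epsilon m$ and $m\ge1/T$. Then $p,q\le2m$ and $|p/q-1|\le\epsilon$. Put $\ell=\min\{\epsilon,|a|m/4\}$. The event $\lambda\in[p/q,\,p/q+\ell]$ has probability $\ell/(3\epsilon)$. On this event $|p-\lambda q|\le|a|m^2/2$, so (13) is at least $|a|m^2/4$.

We also have $T^{-1}+\min\{p,\lambda q\}\le3m$. By concavity of the logarithm,
$$\Psi(p,q)-\mathbb E\Psi(p',q')\ge\frac{\ell}{3\epsilon}\cdot\frac{|a|m}{12}\ge\frac{\psi(m|a|)}{144}.$$
If $m<1/T$, then $W_t\le1/T$. Averaging over $x$ and telescoping over the rounds proves the claim. $\square$

By (1), $\mathbb EV_{ti}\le2I(w_i;x_{ti},y_{ti}\mid\mathcal F_t,b)$. These informations sum over $t$ to at most the entropy of $w_i$. Hence
$$\sum_t\mathbb EV_{ti}\le2\ln|\mathcal W|\le C\iota.\tag{14}$$

Next define $D_t=\sum_i\mathbb E_{x\sim\pi_{ti}}\big(x^\top(\theta_i-\bar\theta_{ti})\big)^2$. The same argument, applied to each $\theta_i$ without conditioning on $b$, gives $\sum_t\mathbb ED_t\le CMd\iota$. Let $\mathcal E_t$ be the event $\{\mathbb E_t^bD_t+\mathbb E_tD_t\le1\}$. By Markov's inequality,
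$$\sum_t\mathbb P(\mathcal E_t^c)\le CMd\iota.\tag{15}$$
On $\mathcal E_t$, the information about $b$ adds up over the $M$ simultaneous observations.

**Lemma 6 (Information about the Direction).** $\sum_t\mathbb E\big[\mathbf 1_{\mathcal E_t}\sum_iG_{ti}\big]\le18\ln|\mathcal X|$.

*Proof.* Fix $\mathcal F_t$ and a value $b'$ of $b$ for which $\mathcal E_t$ holds. Let $g_i$ and $\bar G=\sum_iG_{ti}$ be the corresponding quantities. Let $Q$ be the law of the actions and rewards of round $t$ given $\mathcal F_t$. Let $P$ be their law given also $b=b'$. Consider
$$S=\sum_i(x_{ti}^\top g_i)\,(y_{ti}-x_{ti}^\top\bar\theta_{ti}).$$
We have $\mathbb E_PS=\bar G$ and $\mathbb E_QS=0$.

Given all the parameters, the summands are independent. So $S$ has conditional variance at most $4\bar G$. By Cauchy–Schwarz, its squared conditional mean is at most $\bar GD_t$. The definition of $\mathcal E_t$ then gives $\mathbb E_PS^2+\mathbb E_QS^2\le9\bar G$. By Cauchy–Schwarz and (2),
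$$\bar G^2\le\int(\sqrt{dP}-\sqrt{dQ})^2\int S^2(\sqrt{dP}+\sqrt{dQ})^2\le18\,\bar G\;\mathrm{KL}(P\|Q).$$
The average of $\mathrm{KL}(P\|Q)$ over all $b'$ and $\mathcal F_t$ is the conditional information that round $t$ gives about $b$. These informations sum to at most $\ln|\mathcal X|$. $\square$

### D.5 Regret bound

Let $\Sigma=\mathbb E_t[x^b(x^b)^\top]$, with pseudo-inverse $\Sigma^\dagger$. Then $x^b$ lies in the range of $\Sigma$, and $\mathbb E_t[(x^b)^\top\Sigma^\dagger x^b]\le d$. Since $1-2\rho\ge\frac12$, we have $g^\top\Sigma g\le2G$. Cauchy–Schwarz gives
$$\mathbb E_t\big[\mathbf 1_{\mathcal E_t}(x^b)^\top g\big]\le\sqrt{2d\,\mathbb E_t[\mathbf 1_{\mathcal E_t}G]}\le\Delta+\frac d\Delta\,\mathbb E_t[\mathbf 1_{\mathcal E_t}G].$$

On $\mathcal E_t$ we bound (11) by this inequality and Lemma 4. Outside $\mathcal E_t$ we use $(x^b)^\top g+2Z\le3$. Summing over rounds and tasks, and applying (14), (15) and Lemmas 5 and 6, we obtain
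$$\mathbb E[\mathrm{Regret}]\le C\Big(MT\Delta+\frac\iota\Delta\Big(M+d\epsilon M+\frac{d^2}{\epsilon^2}\Big)+\iota dM^2\Big).$$

Suppose that $d\le M\le d^4$. Set
$$\epsilon=(d/M)^{1/3},\qquad\Phi=d^{4/3}M^{2/3},\qquad\Delta=\min\big\{\epsilon,\sqrt{\iota\Phi/(MT)}\big\}.$$
Each of $M$, $d\epsilon M$ and $d^2/\epsilon^2$ is at most $\Phi$, and $\Phi/\epsilon=dM$. Lemma 3 yields
$$\mathfrak R(d,1,M,T)\le C\iota\big(d^{2/3}M^{5/6}\sqrt T+dM^2\big).\tag{16}$$

If $M<d$, Proposition 1 gives the bound $C\iota\,d\sqrt{MT}$.

If $M>d^4$, divide the tasks into at most $2M/d^4$ groups of size $d^4$, padding the last group with dummy tasks. Run a separate copy of the policy on each group, regarding the other groups as part of its environment. By (16), the total regret is at most $C\iota(M\sqrt T+d^5M)$. This completes the proof of Theorem 2. $\square$

## Appendix E: The Known Bounds

### E.1 Proof of Proposition 1

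We follow the joint optimism argument of Hu et al. (2021). Let $\mathcal N$ be a finite set of admissible parameter tuples that approximates every admissible tuple to within $1/(MT)$ in each task. Writing $\theta_i=Bw_i$ with $B$ orthonormal shows that we can take $\ln|\mathcal N|\le Ck(d+M)\iota$. Let $\Theta$ be the true tuple, and put
$$\ell_t(\Theta')=\sum_{s<t}\sum_i(y_{si}-x_{si}^\top\theta_i')^2,\qquad\delta_{si}=x_{si}^\top(\theta_i'-\theta_i),\qquad L=4\ln(MT|\mathcal N|).$$

The noise $\xi_{si}=y_{si}-x_{si}^\top\theta_i$ is conditionally $1$-sub-Gaussian, so $\exp\sum(\frac12\delta_{si}\xi_{si}-\frac18\delta_{si}^2)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/(MT)$,
$$\ell_t(\Theta')-\ell_t(\Theta)\ge\frac12\sum_{s<t}\sum_i\delta_{si}^2-L\qquad\text{for all }t\text{ and all }\Theta'\in\mathcal N.$$
The net point nearest to $\Theta$ has loss at most $\ell_t(\Theta)+4$. On the event above, it therefore belongs to
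$$\mathcal C_t=\{\Theta'\in\mathcal N:\ \ell_t(\Theta')\le\min\nolimits_{\mathcal N}\ell_t+L+4\}.$$
Let $\Sigma_{ti}=I_d+\sum_{s<t}x_{si}x_{si}^\top$. On the same event, every member of $\mathcal C_t$ satisfies
$$\sum_i\|\theta_i'-\theta_i\|_{\Sigma_{ti}}^2\le\beta:=4L+16+4M .$$

The policy maximizes $\sum_ix_i^\top\theta_i'$ jointly over the actions and over $\Theta'\in\mathcal C_t$. Its regret in round $t$ is at most $T^{-1}+\big(\beta\sum_i\|x_{ti}\|^2_{\Sigma_{ti}^{-1}}\big)^{1/2}$. For each task, $\sum_t\|x_{ti}\|^2_{\Sigma_{ti}^{-1}}\le2d\ln(1+T)$ (Abbasi-Yadkori et al., 2011, Lemma 11). By Cauchy–Schwarz, the expected regret is at most $3+\sqrt{2\beta dMT\ln(1+T)}$, as required.

For one task with a $k$-sparse parameter we can take $\ln|\mathcal N|\le Ck\iota$. The same proof then gives $C\iota\sqrt{dkT}$. $\square$

### E.2 Proof of Proposition 2

Form $g$ disjoint groups of $m$ tasks, and give any remaining task the parameter $0$. Each group has the parameter $\Delta\sigma/\sqrt n$ on the first $n$ coordinates, with its own uniform $\sigma\in\{\pm1\}^n$. The rank is at most $\min\{g,n\}$. All action sets equal $\mathbb B$, the rewards are signs, and
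$$\Delta=\min\Big\{\frac12,\ \frac{n}{10\sqrt{mT}}\Big\}.$$

As in B.2, Lemma 1 applies to each group with $\mathcal K=16\Delta^2mT/(3n)\le n/16$. A pull in a group thus earns at most $\Delta/4$ in expectation, while the best action earns $\Delta$. The expected regret is at least $\frac34gmT\Delta$. The choices $(g,m,n)=(M,1,k)$ and $(g,m,n)=(k,\lfloor M/k\rfloor,d)$ give the two terms. $\square$
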